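\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\ach{\operatorname{arccosh}}
\def\cC{\mathcal{C}}
\def\bD{\boldsymbol{\Delta}}
\def\bd{\boldsymbol{\delta}}
\def\bG{\mathbf{G}}
\def\bI{\mathbf{I}}
\def\bP{\mathbf{P}}
\def\bc{\mathbf{c}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Sharp Localization of Cayley Filters on Graphs in Every $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rational spectral filters let graph neural networks resolve narrow frequency
bands, at the price of an impulse response that reaches every vertex. Levie,
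Monti, Bresson and Bronstein proved that the response of a Cayley filter of
order $r$ decays exponentially in $L_2$, with a rate that deteriorates with $r$
and a constant that grows with the graph. In this paper, we determine up to
constant factors the largest $L_p$-mass that a Cayley filter can place at
distance $\ell$ or more, over all weighted graphs and for every
$1\le p\le\infty$. For each filter this mass is of order
$\ell^{r-1}\gamma_p^\ell$, with an explicit $\gamma_p$ independent of $r$. We
also give matching bounds that are uniform in $r$ and $\ell$ beyond a critical
speed $\ell/r$. The main tool is a Combes--Thomas estimate in $L_p$ with the
optimal exponent, which needs no assumption on volume growth. For $1<p<2$ this
exponent is strictly larger than the one obtained by interpolation, by a factor
that can be arbitrarily large.
\end{abstract}

\section{Introduction}

Convolutional networks on graphs are often built from functions of the
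Laplacian. A polynomial filter of degree $r$ sees only $r$ hops \cite{DBV}.
Rational filters \cite{ILSL,LMBB} have no finite receptive field, and their
locality has to be expressed by a decay estimate. Such an estimate tells how
large a neighborhood determines the output at a vertex. The choice of norm
matters here. By H\"older's inequality, the $L_p$-tail of the response is the
largest possible influence of a distant signal of unit $L_{p'}$-norm, where
$1/p+1/p'=1$. Signals spread over many vertices thus call for $p<2$. In this
paper we study this question for the Cayley filters of \cite{LMBB}.

\subsection{Related work}
The localization theorem for Cayley filters is \cite[Theorem 4]{LMBB}, recalled
in Section~\ref{sec:back}. Better $L_2$ rates follow from the theory of
functions of sparse matrices, where decay is derived from polynomial
approximation \cite{DMS,BG,BR}. Resolvents with a complex shift were treated by
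Freund \cite{Fr} and by Frommer, Schimmel and Schweitzer \cite{FSS}. Another
route is the method of exponential weights of Combes--Thomas and Agmon
\cite{CT,Ag}, used in \cite{Bat} to quantify the locality of neural networks
built from resolvents. Exponential upper bounds outside a propagation cone were
given in \cite{CJWW} for translation invariant unitary dynamics on lattices.

For $p<2$, one usually passes from $L_2$ to $L_p$ by counting vertices in balls.
This loses nothing in the exponent on graphs of subexponential growth, where the
spectrum is independent of $p$ \cite{BHK}; see also \cite{BK}. On regular trees,
in contrast, the $L_p$-spectrum is an ellipse \cite{FP}. Liskevich and
Perelmuter \cite{LP} bounded the $L_p$ numerical range of symmetric Markov
generators by a sector, through a reduction to two points; see also \cite{HKV}.
We borrow this reduction. The two-point sets that arise in our proof also appear,
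with their convex hulls, in the work of M\"uller and Tomilov on tridiagonal
Toeplitz operators \cite[Section 5.2]{MT}. Our lower bounds use a weighted form
of the layered graphs known as antitrees \cite{Wo}, and the saddle point method
for large powers \cite[Chapter VIII]{FS}.

\subsection{Main contribution}
We find the worst-case tail of Cayley filters up to constant factors, in every
$L_p$ (Theorem~\ref{main}). As upper bounds for a fixed filter, the two endpoint
rates are classical: $\gamma_2$ comes from the approximation results above, and
$\gamma_1$ from the Neumann series. What is new, to our knowledge, is the exact
rate for $1<p<2$ together with the resolvent estimate behind it, and the
two-sided estimate over graphs that is uniform in the order and the distance,
including for $p=2$. The key observation is that a certain union of ellipses,
one for each growth rate of the graph, is convex. As a result, an upper bound
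proved edge by edge is attained by graphs with a single growth rate.

\subsection{Notation}
Vectors and matrices are set in boldface, $\bd_m$ is the indicator of the vertex
$m$, and $\mathbf f|_S$ is the restriction of $\mathbf f$ to $S$. Distances are
counted in hops. We write $X\asymp Y$ if $X/Y$ lies between two positive
constants, and $C$ for a positive constant that may change from line to line.
All proofs are deferred to the appendices.

\section{Spectral filters on graphs}\label{sec:back}

\subsection{Laplacians and Cayley filters}
Consider a graph on $n$ vertices with symmetric weights $w_{xy}\ge0$,
$w_{xx}=0$, weight matrix $\mathbf W$, and degrees $d_x=\sum_yw_{xy}$ collected
in the diagonal matrix $\mathbf D$. It is \emph{regular} if all $d_x$ are equal.
Let $\cC(x)=(x-i)/(x+i)$. The \emph{Cayley filter} of order $r\geq1$, with
spectral zoom $h>0$ and coefficients $c_0\in\mathbb R$,
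$c_1,\dots,c_r\in\mathbb C$, is
\[
\bG=c_0\bI+2\Re\sum_{j=1}^rc_j\,\cC(h\bD)^j .
\]
We treat both usual Laplacians, and associate with each an \emph{effective zoom}
$a$, a matrix $\bP$ and a measure $\mu$:
\[
\begin{array}{llll}
\bD=\mathbf D-\mathbf W,\ \text{all }d_x\le d: & a=hd, & \bP=\bI-\bD/d, & \mu_x=1;\\[1mm]
\bD=\bI-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2},\ \text{all }d_x>0: & a=h, &
\bP=\mathbf D^{-1}\mathbf W, & \mu_x=d_x.
\end{array}
\]
In both cases $\bP$ is stochastic, $\mu_xP_{xy}=\mu_yP_{yx}$, and
\begin{equation}\label{conj}
h\bD=\operatorname{diag}(\mu)^{1/2}\,a(\bI-\bP)\,\operatorname{diag}(\mu)^{-1/2}.
\end{equation}

\subsection{Tails}
\begin{definition}[Worst-case tail]
For $1\le p\le\infty$ and an integer $\ell\ge1$, the \emph{tail} $\tau_p(\ell)$
is the $L_p$-norm of $\bG\bd_m$ on the vertices at distance at least $\ell$ from
$m$. When $p<2$, the vertex $x$ is counted with mass $(\mu_x/\mu_m)^{1-p/2}$.
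For fixed $a$, let $T_p(\bc,\ell)$ be the supremum of $\tau_p(\ell)$ over all
finite graphs, all $m$ and both Laplacians, and let
\[
T_p^*(r,\ell)=\sup\{T_p(\bc,\ell):\ \bc=(c_0,\dots,c_r),\ |c_1|,\dots,|c_r|\le1\}.
\]
\end{definition}
The norm here is the plain one, except for the normalized Laplacian of an
irregular graph with $p<2$. In that case the plain norm admits no bound
independent of the graph: splitting the last vertex of a path into $N$ leaves,
attached with weights $1/N$, multiplies its contribution by $N^{1/p-1/2}$.

In this notation, \cite[Theorem 4]{LMBB} reads
\begin{equation}\label{old}
\tau_2(\ell)\le4\sqrt n\,\Big(\sum_{j=1}^rj|c_j|\Big)\kappa^{(\ell-1)/r},
\end{equation}
without the factor $\sqrt n$ on regular graphs. For the unnormalized Laplacian,
with $d$ the largest degree, $\kappa=a/\sqrt{1+a^2}$. For the normalized one,
$\kappa$ is at least this large, and $\kappa<1$ is an assumption.

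\section{Localization of Cayley filters}

\subsection{Resolvent estimate}
Put $s=\max\{2/p-1,0\}$. Let $\ach$ be the branch that maps the upper half-plane
onto $\{\Re w>0,\ 0<\Im w<\pi\}$. For $\Im z>0$ define
\begin{equation}\label{alpha}
u_\beta(z)=\ach(z\cosh\beta)-s\beta,\qquad
\alpha_p(z)=\min_{\beta\in B_p}\Re u_\beta(z).
\end{equation}
Here $B_p=[0,\infty)$ for $p>1$. For $p=1$ we take $B_1=\{\infty\}$ and
$u_\infty(z)=\lim_{\beta\to\infty}u_\beta(z)=\log z$. One should think of a
graph whose spheres grow by the factor $e^{2\beta}$ per hop. Growth makes the
resolvent decay faster in $L_2$, which is the first term of $u_\beta$. It also
spreads the response over more vertices, which is the second term. The next
result says that no graph is worse than the worst constant growth rate.

\begin{proposition}\label{res}
Let $1\le p\le2$, $\Im z>0$ and $0<\alpha\le\alpha_p(z)$. Let $S,S'$ be sets of
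vertices at distance at least $\ell\ge1$, and let $\mathbf f$ be supported in
$S$. Then
\[
\norm{\big((z\bI-\bP)^{-1}\mathbf f\big)|_{S'}}_{L_p(\mu)}
\le\frac{e^{-(\ell-2)\alpha}}{\cosh\alpha-1}\norm{\mathbf f}_{L_p(\mu)} .
\]
\end{proposition}

\subsection{Spectral zoom}
As a function of $\bP$, a Cayley filter has its poles at $1\pm i/a$. We
therefore set
\[
\gamma_p=\exp\big(-\alpha_p(1+i/a)\big).
\]
\begin{proposition}\label{zoom}
We have
\[
\gamma_1=\frac a{\sqrt{1+a^2}},\qquad
\gamma_p=\exp\Big(-\ach\frac{1+\sqrt{1+4a^2}}{2a}\Big)<\gamma_1\quad(p\ge2),
\]
and $\gamma_p<\gamma_1^s\gamma_2^{1-s}$ for $1<p<2$. For $a\ge1$ and
$1\le p\le2$, with absolute constants,
\begin{equation}\label{34}
\log(1/\gamma_p)\asymp a^{-2}+(p-1)^{3/4}a^{-1/2}.
\end{equation}
\end{proposition}

\subsection{Localization}
To follow the dependence on the order, we need $\alpha_p$ on discs around the
pole. The map
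\[
Z(\zeta)=1+\frac ia\,\frac{1+\zeta}{1-\zeta}
\]
takes the unit disc onto the upper half-plane. For $0\le\rho<1$ and $t>0$ let
\[
A_p(\rho)=\min_{|\zeta|\le\rho}\alpha_p(Z(\zeta)),\qquad
I_p(t)=\sup_{0<\rho<1}\{A_p(\rho)+t\log\rho\},\qquad
\nu_p=\inf_{\rho>0:\,A_p(\rho)>0}\frac{\log(1/\rho)}{A_p(\rho)} .
\]
These quantities depend only on $p$ and $a$, and $I_p(t)>0$ exactly when
$t<1/\nu_p$.

\begin{theorem}\label{main}
Let $1\le p\le\infty$ and $a>0$.
\begin{enumerate}
\item[(i)] If $0<\rho<1$ and $0<\alpha\le A_p(\rho)$, then for all $\bc$ and $\ell\ge1$,
\[
T_p(\bc,\ell)\le\frac4{a(1-\rho^2)}\,\frac{e^{-(\ell-2)\alpha}}{\cosh\alpha-1}
\sum_{j=1}^r|c_j|\rho^{1-j}.
\]
\item[(ii)] For every filter with $c_r\ne0$, with constants depending only on $p,a,\bc$,
\[
T_p(\bc,\ell)\asymp\ell^{\,r-1}\gamma_p^{\,\ell}\qquad(\ell\ge1).
\]
\item[(iii)] For every $\nu>\nu_p$, with constants depending only on $p,a,\nu$,
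\[
T_p^*(r,\ell)\asymp\frac{\sqrt r}{\ell}\,e^{-\ell I_p(r/\ell)}
\qquad(r\ge1,\ \ell\ge\nu r).
\]
\item[(iv)] The speed $\nu_p$ lies in $(0,\infty)$, and
$\inf_{\ell\le\nu_pr}T_p^*(r,\ell)\ge e^{-o(r)}$ as $r\to\infty$.
\end{enumerate}
The lower bounds hold for each of the two Laplacians, even if only regular
graphs are allowed.
\end{theorem}

In the terminology of \cite{LMBB}, $\bG\bd_m$ has exponential decay in $L_p$
with any $\gamma\in(\gamma_p,1)$ and $c=C/\norm{\bG\bd_m}_p$, where $C$ does not
depend on the graph. This is false for every $\gamma<\gamma_p$. The lower bound
in (iii) uses filters with one nonzero coefficient, so (iii) also holds under
the normalization $\sum_j|c_j|\le1$.

\begin{corollary}\label{cor}
If $a\ge1$ and $p\ge2$, then
$T_p^*(r,\ell)\le63\cdot3^r\exp(-0.4\,\ell/\sqrt a)$ for all $r,\ell\ge1$.
\end{corollary}

\subsection{Comparison with earlier bounds}
\emph{Rate.} Theorem~\ref{main} replaces $\kappa^{1/r}$ in \eqref{old} by
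$\gamma_2<\kappa$. It removes the factor $\sqrt n$ and the assumption on the
normalized Laplacian. For $a=10$ and $r=12$ the rate goes from about $0.9996$ to
about $0.727$.

\noindent\emph{Receptive field.} Let $a\ge1$ and $|c_j|\le1$. To make the
$L_2$-tail smaller than $\varepsilon\le1/2$, \eqref{old} needs on the order of
$a^2r\log(nr/\varepsilon)$ hops. Corollary~\ref{cor} needs
$\mathcal O(\sqrt a\,(r+\log(1/\varepsilon)))$ hops.

\noindent\emph{Interpolation.} For $1<p<2$, H\"older's inequality between the
two optimal endpoint bounds gives the rate $\gamma_1^s\gamma_2^{1-s}$. By
Proposition~\ref{zoom} this is never optimal. Its exponent is of order
$a^{-2}+(p-1)a^{-1/2}$. For $p=1+a^{-3/2}$ this is of order $a^{-2}$, while the
true exponent is of order $a^{-13/8}$.

\section{Conclusion}
We determined the worst-case localization of Cayley filters in every $L_p$. The
zoom sets the exponential rate, and the order sets the distance $\nu_pr$ at
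which exponential decay begins. For $p\ge2$ the extremal graphs behave like
paths, and for $1<p<2$ they grow exponentially at a rate selected by
\eqref{alpha}. Our lower bounds use weighted graphs with no bound on the number
of neighbors, so smaller classes of graphs may have better rates. We have not
determined the exact order of $T_p^*$ for $\ell\le(\nu_p+o(1))r$.

\appendix

\section{Proof of Proposition \ref{res}}
We first record some properties of \eqref{alpha}. For $\Re w\ge0$ we have
$\Re w\le|\cosh w|\le e^{\Re w}$. Hence, for finite $\beta$,
\begin{equation}\label{coer}
\Re u_\beta(z)\ge\log(|z|/2)+(1-s)\beta,\qquad\text{and}\qquad\alpha_p(z)\le|z|.
\end{equation}
For $p>1$ the minimum in \eqref{alpha} is therefore attained in a compact set of
$\beta$, locally uniformly in $z$. In particular $\alpha_p$ and $A_p$ are
continuous.

For $\alpha\ge0$ and $0\le\beta<\infty$ consider the filled ellipse
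\[
E_{\alpha,\beta}=\{\cosh w/\cosh\beta:\ |\Re w|\le\alpha+s\beta\}.
\]
Its semi-axes are $\cosh(\alpha+s\beta)/\cosh\beta\le e^\alpha$ and
$\sinh(\alpha+s\beta)/\cosh\beta$. For $p=1$ let
$E_{\alpha,\infty}=\{|z|\le e^\alpha\}$. Put
\[
\Omega_\alpha=\bigcup_{\beta\in B_p}E_{\alpha,\beta},\qquad
H_\alpha(\phi)=\max_{z\in\Omega_\alpha}\Re(e^{-i\phi}z).
\]
For every $p$, the set $\Omega_\alpha$ contains all $E_{\alpha,\beta}$ with
$\beta<\infty$. It is compact, because for $p>1$ the ellipses shrink to $0$ as
$\beta\to\infty$. For $\Im z>0$,
\begin{equation}\label{level}
z\in E_{\alpha,\beta}\iff\Re u_\beta(z)\le\alpha,\qquad
z\in\Omega_\alpha\iff\alpha_p(z)\le\alpha .
\end{equation}
If $p\ge2$, then $E_{\alpha,\beta}\subset E_{\alpha,0}$, so $\beta=0$ is a
minimizer in \eqref{alpha}.

\begin{lemma}\label{geo}
(a) For $\alpha>0$ the set $\Omega_\alpha$ is convex, and each of its supporting
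lines meets $E_{\alpha,\beta}$ for exactly one $\beta\in B_p$.

(b) For $0\le\alpha\le\alpha'$ and all $\phi$,
$\ \cosh\alpha'-\cosh\alpha\le H_{\alpha'}(\phi)-H_\alpha(\phi)\le e^{\alpha'}-e^\alpha$.
\end{lemma}
\begin{proof}
For $p=1$ the set is a disc and $H_\alpha=e^\alpha$, so both claims are clear.
Let $s<1$, fix $\phi$, and write $x=\alpha+s\beta$. The support function of
$E_{\alpha,\beta}$ is
\[
H_{\alpha,\beta}=\frac{\sqrt{\sinh^2x+\cos^2\phi}}{\cosh\beta},
\qquad\text{and}\qquad H_\alpha=\max_\beta H_{\alpha,\beta}.
\]

(a) The function $f(\beta)=H_\alpha^2\cosh^2\beta-\sinh^2x-\cos^2\phi$ is
nonnegative, and its zeros are the maximizing $\beta$. For $\beta>0$,
\[
\frac{f'(\beta)}{\sinh2\beta}=H_\alpha^2-s\,\frac{\sinh(2\alpha+2s\beta)}{\sinh2\beta}.
\]
If $s=0$ this is positive. If $0<s<1$ it is strictly increasing. Indeed, half the
logarithmic derivative of the last fraction is
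\[
s\coth(2\alpha+2s\beta)-\coth2\beta<s\coth(2s\beta)-\coth2\beta<0,
\]
since $y\coth y$ increases for $y>0$. In both cases $f$ has a single minimum
point on $[0,\infty)$, so the maximizing $\beta$ is unique.

Ellipses are strictly convex, so $\Re(e^{-i\phi}z)$ has a unique maximizer on
$\Omega_\alpha$. This point is then also the only maximizer on the convex hull.
As $\phi$ is arbitrary, the boundary of the hull lies in $\Omega_\alpha$. Since
$\Omega_\alpha$ is star-shaped about $0$, it equals its hull.

(b) For $\alpha>0$, differentiation gives
\[
\frac{\sinh x}{\cosh\beta}\le\partial_\alpha H_{\alpha,\beta}
=\frac{\sinh x\cosh x}{\cosh\beta\sqrt{\sinh^2x+\cos^2\phi}}
\le\frac{\cosh x}{\cosh\beta}\le e^\alpha .
\]
This proves the upper bound and shows that $H_\alpha$ is locally Lipschitz in
$\alpha$. Where it is differentiable, its derivative equals
$\partial_\alpha H_{\alpha,\beta}$ at the maximizing $\beta$. For that $\beta$,
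the inequality $H_{\alpha,\beta}\ge H_{\alpha,0}$ implies
$\sinh x/\cosh\beta\ge\sinh\alpha$. Integrating gives the lower bound.
\end{proof}

We now prove the proposition. By continuity we may assume $\alpha<\alpha_p(z)$.
By \eqref{level} and Lemma~\ref{geo}(a), there is $\phi$ with
$\Re(e^{-i\phi}z)\ge H_\alpha(\phi)$. Define
\[
\eta_x=\alpha\min\{(\operatorname{dist}(x,S)-1)_+,\ (\ell-2)_+\}.
\]
If $P_{xy}>0$, then $|\eta_x-\eta_y|\le\alpha$, and $\eta_x=\eta_y$ when
$x\in S\cup S'$. Let $v_x=e^{\eta_x}((z\bI-\bP)^{-1}\mathbf f)_x$ and
$v_x^*=|v_x|^{p-2}\overline{v_x}$, with $v_x^*=0$ if $v_x=0$. Since $\eta=0$ on
$S$, we have $f_x=zv_x-\sum_yP_{xy}e^{\eta_x-\eta_y}v_y$. Multiply by
$\mu_xv_x^*$, sum over $x$, and symmetrize:
\begin{equation}\label{form}
\sum_x\mu_xf_xv_x^*=\frac12\sum_{x,y}\mu_xP_{xy}\big[z(|v_x|^p+|v_y|^p)-Y_{xy}\big],
\end{equation}
where $Y_{xy}=e^{\eta_x-\eta_y}v_yv_x^*+e^{\eta_y-\eta_x}v_xv_y^*$.

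If $v_xv_y\ne0$, write $|v_y|^p=\lambda e^{b}$, $|v_x|^p=\lambda e^{-b}$ and
$\theta=\arg(v_y/v_x)$. Then
\[
|v_x|^p+|v_y|^p=2\lambda\cosh b,\qquad
Y_{xy}=2\lambda\cosh(\eta_x-\eta_y+sb+i\theta).
\]
The ratio of the second quantity to the first lies in
$E_{|\eta_x-\eta_y|,|b|}$. Hence
\[
\Re(e^{-i\phi}Y_{xy})\le H_{|\eta_x-\eta_y|}(\phi)\,(|v_x|^p+|v_y|^p).
\]
This also holds if $v_xv_y=0$, since then $Y_{xy}=0$. By \eqref{form} and
Lemma~\ref{geo}(b),
\[
\Big|\sum_x\mu_xf_xv_x^*\Big|
\ge\sum_x\mu_x|v_x|^p\sum_yP_{xy}\big(H_\alpha(\phi)-H_{|\eta_x-\eta_y|}(\phi)\big)
\ge(\cosh\alpha-1)\norm{\mathbf v|_{S\cup S'}}_{L_p(\mu)}^p .
\]
By H\"older's inequality the left side is at most
$\norm{\mathbf f}_{L_p(\mu)}\norm{\mathbf v|_{S\cup S'}}_{L_p(\mu)}^{p-1}$. Thus
$\norm{\mathbf v|_{S'}}_{L_p(\mu)}\le\norm{\mathbf f}_{L_p(\mu)}/(\cosh\alpha-1)$.
The claim follows, because $\eta\ge(\ell-2)\alpha$ on $S'$. \qed

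\section{Proof of Proposition \ref{zoom}}
The claims for $p=1$ follow from $\alpha_1(z)=\log|z|$. For $p>1$ write
$\ach((1+i/a)\cosh\beta)=x+iy$ and $\xi=x-\beta$. Eliminating $y$ from
$\cosh x\cos y=\cosh\beta$ and $\sinh x\sin y=a^{-1}\cosh\beta$ gives
\begin{equation}\label{xb}
\frac{\cosh^2x}{\cosh^2\beta}=1+\frac{\coth^2x}{a^2}.
\end{equation}
At $\beta=0$ this reads $a\sinh^2x=\cosh x$, which gives the formula for $p\ge2$.
For every $\beta$, \eqref{xb} shows that $\xi>0$, and so
$\cosh\xi\le\cosh x/\cosh\beta<e^\xi$. It follows that $\xi>\log(1/\gamma_1)$.
Taking $\beta=0$ gives $\gamma_2<\gamma_1$. Moreover $x\ge\log(1/\gamma_2)$ and
$\Re u_\beta=s\xi+(1-s)x$. Since the minimum in \eqref{alpha} is attained, we get
$\gamma_p<\gamma_1^s\gamma_2^{1-s}$ for $0<s<1$.

Let $a\ge1$. Then \eqref{xb} gives $\sinh\xi\le\coth x\le\coth\xi$, so $\xi$ is
bounded by an absolute constant. Using
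$\cosh^2x-\cosh^2\beta=\sinh\xi\,\sinh(x+\beta)$, we rewrite \eqref{xb} as
\[
a^{-2}=\sinh\xi\;\frac{\cosh x}{\cosh\beta}\,(\tanh x+\tanh\beta)\tanh^2x
\asymp\xi\min\{1,x\}^3 .
\]
Put $\epsilon=1-s\asymp p-1$. The number $\Re u_\beta=\xi+\epsilon\beta$ is at
least $\xi\ge a^{-2}/C$. It is also at least $\epsilon x$, so its fourth power is
at least $\epsilon^3\xi x^3\ge\epsilon^3a^{-2}/C$. This proves the lower bound in
\eqref{34}. For the upper bound take $\beta=\min\{1,(\epsilon a^2)^{-1/4}\}$ and
use $\xi\le Ca^{-2}\beta^{-3}$. \qed

\section{Proof of Theorem \ref{main}}
For $p>2$ the functions $\alpha_p,A_p,I_p$ are those of $p=2$, and
$\tau_p\le\tau_2$. It is therefore enough to prove the upper bounds for $p\le2$.

\subsection{A contour formula and part (i)}
For real $x$ let $\omega=\cC(a(1-x))$. The M\"obius map $Z(\zeta)-x$ has its zero
at $1/\omega$ and its pole at $1$. Therefore
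\[
\frac{Z'(\zeta)}{Z(\zeta)-x}=\frac1{\zeta-1/\omega}-\frac1{\zeta-1}
=-\sum_{j\ge1}(\omega^j-1)\zeta^{j-1}\qquad(|\zeta|<1).
\]
The matrix $\bP$ is self-adjoint on $L_2(\mu)$. For it, as for any bounded
self-adjoint operator, we obtain for $j\geq 1$
\begin{equation}\label{cont}
\cC(a(\bI-\bP))^j=\bI-\frac1{2\pi i}\oint_{|\zeta|=\rho}
\zeta^{-j}Z'(\zeta)\,(Z(\zeta)\bI-\bP)^{-1}d\zeta .
\end{equation}
Let $F(x)=c_0+2\Re\sum_jc_j\cC(a(1-x))^j$. By \eqref{conj},
$(\bG\bd_m)_x=(\mu_x/\mu_m)^{1/2}(F(\bP)\bd_m)_x$. For $p\le2$, the tail is thus
the $L_p(\mu)$-norm of $F(\bP)\bd_m$ at distance at least $\ell$, divided by
$\norm{\bd_m}_{L_p(\mu)}$. By \eqref{cont} and Proposition~\ref{res}, for any
continuous choice of $0<\alpha(\zeta)\le\alpha_p(Z(\zeta))$,
\begin{equation}\label{up}
\tau_p(\ell)\le\frac1\pi\sum_{j=1}^r|c_j|\rho^{-j}\oint_{|\zeta|=\rho}
\frac{e^{-(\ell-2)\alpha(\zeta)}}{\cosh\alpha(\zeta)-1}\,|Z'(\zeta)|\,|d\zeta| .
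\end{equation}
The set $D_\rho=Z(\{|\zeta|\le\rho\})$ is a disc of radius
$R=2\rho/(a(1-\rho^2))$, so $\oint|Z'||d\zeta|=2\pi R$. Taking $\alpha(\zeta)$
constant proves (i).

\subsection{Extremal graphs}
Let $\sigma_\beta(z)=\sinh(\ach(z\cosh\beta))/\cosh\beta$ and
$\sigma_\infty(z)=z$. Then $\Im\sigma_\beta>0$,
$\sigma_\beta^2=z^2-(\cosh\beta)^{-2}$ and $u_\beta'=1/\sigma_\beta$. Define
\[
U_\beta=u_\beta\circ Z,\qquad q_\beta=\frac{2Z'}{Z+\sigma_\beta\circ Z},\qquad
X_{j,\ell}=\frac1{2\pi i}\oint_{|\zeta|=\rho}\zeta^{-j}q_\beta(\zeta)e^{-\ell U_\beta(\zeta)}d\zeta .
\]
We have $\Im z\le|\sigma_\beta(z)|\le|z|+1$ and $|z+\sigma_\beta(z)|\ge\Im z$.
Together with Cauchy's estimates, this shows that on every disc
$|\zeta|\le\rho_1<1$, uniformly in $\beta$,
\begin{equation}\label{unif}
|U_\beta'|\asymp1,\qquad|q_\beta|\asymp1,\qquad
|U_\beta''|+|U_\beta'''|+|q_\beta'|\le C .
\end{equation}

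\begin{lemma}\label{graph}
Let $\beta=0$ if $p\ge2$, let $0<\beta<\infty$ if $1<p<2$, and let $\beta=\infty$
if $p=1$. Let $K_\beta$ be $1$, $\lceil(1-e^{-\beta})^{-1}\rceil$ and $2$ in these
three cases. Then, for either Laplacian, the supremum of $\tau_p(\ell)$ over
regular graphs is at least
\[
\frac2{K_\beta}\Big|\Re\sum_{j=1}^rc_jX_{j,\ell}\Big| .
\]
\end{lemma}
\begin{proof}
The argument for $0<\beta<\infty$ applies to $p=1$ as well, and the case
$\beta=\infty$ then follows by taking a limit. So let $\beta$ be finite.

\emph{Layer sizes.} Put $\psi_{-1}=0$. We need integers $\psi_k$, $k\geq 0$, with
\begin{equation}\label{psi}
\psi_0=K_\beta,\qquad\psi_k\ge e^{\beta k},\qquad
\psi_{k-1}+\psi_{k+1}\le2\psi_k\cosh\beta .
\end{equation}
For $\beta=0$ take $\psi_k=1$. For $\beta>0$ take
$\psi_{k+1}=\lfloor2\psi_k\cosh\beta-\psi_{k-1}\rfloor$. The numbers
$\xi_k=\psi_k-e^{-\beta}\psi_{k-1}-(e^\beta-1)^{-1}$ satisfy $\xi_0\ge1$ and
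$\xi_{k+1}\ge e^\beta\xi_k$. By induction, $\psi_k\ge\xi_k\ge e^{\beta k}$.

\emph{Layers.} Take disjoint sets $V_0,\dots,V_N$, where $N\ge\ell$ and
$|V_k|=\psi_k^2$, and fix $m\in V_0$. Join every vertex of $V_k$ to every vertex
of $V_{k+1}$ with weight $(2\psi_k\psi_{k+1}\cosh\beta)^{-1}$. Call the weight
matrix $\mathbf Q$. By \eqref{psi} all degrees are at most $1$. The orthonormal
vectors $\mathbf e_k=\mathbf 1_{V_k}/\psi_k$ span an invariant subspace of
$\mathbf Q$. On it, $\mathbf Q$ acts as the tridiagonal matrix $\mathbf L_N$ with
zero diagonal and off-diagonal entries $1/(2\cosh\beta)$. Hence
\[
\langle\mathbf e_\ell,F(\mathbf Q)\bd_m\rangle=F(\mathbf L_N)_{\ell0}/K_\beta .
\]

\emph{Regularization.} For each vertex $x$ of degree $1-\epsilon_x<1$ add $M\geq2$
new vertices. Join them to $x$ with weight $\epsilon_x/M$, and to each other with
weight $(1-\epsilon_x/M)/(M-1)$. All degrees now equal $1$, so both Laplacians
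equal $\bI-\mathbf W$. With $d=1$ and $h=a$ we have $\bG=F(\mathbf W)$. The set
$V_\ell$ is still at distance $\ell$ from $m$.

The edges between old and new vertices contribute to $\mathbf W$ a matrix of
spectral norm at most $M^{-1/2}$. For symmetric matrices, the resolvent identity
and unitarity give
$\|\cC(\mathbf Y)^j-\cC(\mathbf Y')^j\|_2\le2j\|\mathbf Y-\mathbf Y'\|_2$.
Therefore
$\langle\mathbf e_\ell,\bG\bd_m\rangle\to\langle\mathbf e_\ell,F(\mathbf Q)\bd_m\rangle$
as $M\to\infty$. In all cases
$\norm{\mathbf e_\ell}_{p'}=\psi_\ell^{1-2/p}\le e^{-s\beta\ell}$. By H\"older's
inequality, the supremum in the lemma is at least
$e^{s\beta\ell}|F(\mathbf L_N)_{\ell0}|/K_\beta$.

\emph{The limit.} Let $\mathbf L$ be the same tridiagonal matrix on
$\{0,1,2,\dots\}$. Approximating $F$ uniformly on $[-1,1]$ by polynomials shows
that $F(\mathbf L_N)_{\ell0}\to F(\mathbf L)_{\ell0}$. With $w=\ach(z\cosh\beta)$,
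the sequence $2e^{-(k+1)w}\cosh\beta$ is square summable, and $z\bI-\mathbf L$ maps
it to $(1,0,0,\dots)$. Thus
\[
e^{s\beta\ell}\big((z\bI-\mathbf L)^{-1}\big)_{\ell0}
=\frac{2e^{-\ell u_\beta(z)}}{z+\sigma_\beta(z)} .
\]
By \eqref{cont}, $e^{s\beta\ell}F(\mathbf L)_{\ell0}=-2\Re\sum_jc_jX_{j,\ell}$.
\end{proof}

We will apply the lemma to a minimizer $\beta$ in \eqref{alpha} at a point
$z\in D_{\rho_1}$. If $1<p<2$, the derivative
$\partial_\beta\Re u_\beta(z)=\Re(z/\sigma_\beta(z))\tanh\beta-s$ is negative for
small $\beta$, uniformly on $D_{\rho_1}$. The minimizers are then bounded away
from $0$. For every $p$, the lemma therefore applies with
$K_\beta\le C(p,a,\rho_1)$.

\subsection{Part (ii)}
By \eqref{unif}, $A_p(\rho)\ge A_p(0)-C\rho$ for $\rho\le1/2$, and
$A_p(0)=\log(1/\gamma_p)>0$. The upper bound follows from (i) with
$\rho=\rho_0/\ell$ and $\alpha=A_p(0)-C\rho$, for a small fixed $\rho_0$.

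For the lower bound let $\beta$ be a minimizer at $z=1+i/a$. Then
$e^{-U_\beta(0)}=\gamma_pe^{-i\omega}$ with $0<\omega<\pi$. The number
$X_{j,\ell}$ is the Taylor coefficient of $\zeta^{j-1}$ in
$q_\beta e^{-\ell U_\beta}$. Hence $e^{\ell U_\beta(0)}X_{j,\ell}$ is a polynomial
in $\ell$ of degree $j-1$, with leading coefficient
$q_\beta(0)(-U_\beta'(0))^{j-1}/(j-1)!\ne0$. For some complex $b\ne0$ we get
\[
\Re\sum_jc_jX_{j,\ell}
=\ell^{r-1}\gamma_p^\ell\big(\Re(be^{-i\ell\omega})+\mathcal O(1/\ell)\big).
\]
Of any two consecutive values of $|\Re(be^{-i\ell\omega})|$, one is at least
$\frac12|b|\sin\omega$. Since $T_p(\bc,\ell)$ is nonincreasing in $\ell$,
Lemma~\ref{graph} gives the lower bound for large $\ell$, and then for all $\ell$.

\subsection{The saddle point}
The map $Z$ vanishes at the point $\zeta_1=1/\cC(a)\ne1$ of the unit circle. By
\eqref{coer},
\begin{equation}\label{edge}
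A_p(\rho)\le|Z(\rho\zeta_1)|\le C(1-\rho).
\end{equation}
Together with $A_p(0)>0$, this shows that $0<\nu_p<\infty$. Fix $\nu>\nu_p$. Until
the end of the proof of (iii), constants depend only on $p,a,\nu$. By
\eqref{edge} we can fix $\rho_1<1$ with $A_p(\rho_1)<I_p(1/\nu)$.

Let $0<t\le1/\nu$. The function $A_p$ is continuous and nonincreasing, and
$I_p(t)\ge I_p(1/\nu)>0$. So the supremum defining $I_p(t)$ is attained at some
$\rho\in(0,\rho_1)$, and $A:=A_p(\rho)\ge I_p(1/\nu)$.

\begin{lemma}\label{saddle}
The function $\Re U_\beta(\zeta)$ has a unique minimizer $(\beta,\zeta_*)$ on
$B_p\times\{|\zeta|\le\rho\}$. It satisfies $|\zeta_*|=\rho\asymp t$ and
$\zeta_*U_\beta'(\zeta_*)=-t$. For $|\theta|\le\pi$,
\begin{equation}\label{quad}
\Re U_\beta(\zeta_*e^{i\theta})\ge\alpha_p(Z(\zeta_*e^{i\theta}))\ge A+t\theta^2/C .
\end{equation}
\end{lemma}
\begin{proof}
Each $U_\beta$ is an open map, so every minimizer has $|\zeta_*|=\rho$. By
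\eqref{level}, the corresponding points $z_*=Z(\zeta_*)$ form the set
$D_\rho\cap\Omega_A$. This set is convex by Lemma~\ref{geo}(a) and lies in a
circle, so it is a single point. A line separating $\Omega_A$ from the interior of
$D_\rho$ passes through $z_*$. It is therefore tangent to $D_\rho$ and supports
$\Omega_A$. By Lemma~\ref{geo}(a) and \eqref{level}, $\beta$ is unique as well.

We use Danskin's theorem \cite{Da} in the following form. Suppose that $f(\rho,y)$
and $\partial_\rho f$ are continuous, that $y$ ranges over a compact set, and that
the minimizing $y$ is unique at some $\rho$. Then $\min_yf$ is differentiable at
this $\rho$, with derivative $\partial_\rho f$ at the minimizer. By \eqref{coer}
this applies to $\Re U_\beta(\rho e^{i\theta})$ with $y=(\beta,e^{i\theta})$, and
gives $\rho A_p'(\rho)=\Re(\zeta_*U_\beta'(\zeta_*))$. The left side equals $-t$ by
the choice of $\rho$. Minimality in $\theta$ gives
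$\Im(\zeta_*U_\beta'(\zeta_*))=0$. Thus $\zeta_*U_\beta'(\zeta_*)=-t$, and
\eqref{unif} gives $\rho\asymp t$.

Let $e^{i\phi}$ be the inner normal of $D_\rho$ at $z_*$, so that
$\Re(e^{-i\phi}z_*)=H_A(\phi)$. The point $z=Z(\zeta_*e^{i\theta})$ lies on
$\partial D_\rho$ and in $\Omega_{\alpha_p(z)}$, and $A\le\alpha_p(z)\le C$. By
Lemma~\ref{geo}(b),
\[
\frac{|z-z_*|^2}{2R}=\Re\big(e^{-i\phi}(z-z_*)\big)
\le H_{\alpha_p(z)}(\phi)-H_A(\phi)\le C(\alpha_p(z)-A).
\]
Since $|z-z_*|\asymp\rho|\theta|$ and $R\asymp\rho\asymp t$, this proves \eqref{quad}.
\end{proof}

\subsection{Part (iii)}
Apply Lemma~\ref{saddle} with $t=r/\ell$, and note that
$\rho^{-r}e^{-\ell A}=e^{-\ell I_p(t)}$.

For the upper bound take $\alpha(\zeta)=\alpha_p(Z(\zeta))$ in \eqref{up}. These
values lie between $I_p(1/\nu)$ and $C$. Also
$\sum_{j=1}^r\rho^{-j}\le\rho^{-r}/(1-\rho_1)$. By \eqref{quad},
\[
T_p^*(r,\ell)\le C\rho^{1-r}e^{-\ell A}\int_{-\pi}^\pi e^{-r\theta^2/C}d\theta
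\le C\frac t{\sqrt r}\,e^{-\ell I_p(t)}=C\frac{\sqrt r}\ell\,e^{-\ell I_p(t)} .
\]

For the lower bound take $|c_r|=1$ with $c_rX_{r,\ell}=|X_{r,\ell}|$, and all
other coefficients zero. Lemma~\ref{graph} gives
$T_p^*(r,\ell)\ge|X_{r,\ell}|/C$. Substituting $\zeta=\zeta_*e^{i\theta}$,
\[
|X_{r,\ell}|=\frac\rho{2\pi}e^{-\ell I_p(t)}|J|,\qquad
J=\int_{-\pi}^\pi e^{i\theta}q_\beta(\zeta_*e^{i\theta})e^{-r\chi(\theta)}d\theta,
\]
where $\chi(\theta)=t^{-1}\big(U_\beta(\zeta_*e^{i\theta})-U_\beta(\zeta_*)\big)+i\theta$.
The required bound follows whenever $|J|\ge1/(C\sqrt r)$.

\emph{Large $r$.} By Lemma~\ref{saddle} and \eqref{unif},
\[
\chi(0)=\chi'(0)=0,\qquad\Re\chi(\theta)\ge\theta^2/C,\qquad|\chi''|+|\chi'''|\le C .
\]
So $b=\chi''(0)/2$ satisfies $\Re b\ge1/C$ and $|b|\le C$. We use the inequality
$|e^{-x}-e^{-y}|\le|x-y|e^{-\min\{\Re x,\Re y\}}$. It shows that the integrand of
$J$ differs from $q_\beta(\zeta_*)e^{-rb\theta^2}$ by at most
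$C(|\theta|+r|\theta|^3)e^{-r\theta^2/C}$. Hence, uniformly in $t$,
\[
J=q_\beta(\zeta_*)\sqrt{\pi/(rb)}+\mathcal O(1/r).
\]
This settles all $r\ge r_0$, for some $r_0=r_0(p,a,\nu)$.

\emph{Bounded $r$.} Let $r<r_0$. Taylor's formula, \eqref{unif} and
$\zeta_*U_\beta'(\zeta_*)=-t$ give $\chi(\theta)=1-e^{i\theta}+i\theta+\mathcal O(t)$
and $q_\beta(\zeta_*e^{i\theta})=q_\beta(0)+\mathcal O(t)$. Therefore
\[
J=q_\beta(0)\int_{-\pi}^\pi e^{i(1-r)\theta}e^{r(e^{i\theta}-1)}d\theta+\mathcal O(t)
=2\pi q_\beta(0)\frac{e^{-r}r^{r-1}}{(r-1)!}+\mathcal O(1/\ell).
\]
This settles all $\ell\ge\ell_0(p,a,\nu)$. For the finitely many remaining pairs
$(r,\ell)$ it is enough that $T_p^*(r,\ell)\ge T_p^*(1,\ell)>0$, which holds by (ii).

\subsection{Part (iv)}
By definition, $\log\rho\le-\nu_pA_p(\rho)$ for all $0<\rho<1$. Hence
$I_p(t)\le A_p(0)(1-t\nu_p)$ for $t<1/\nu_p$. Applying (iii) at
$\ell=\lceil\nu r\rceil$ and using monotonicity in $\ell$, we get
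\[
\liminf_{r\to\infty}\frac1r\log\inf_{\ell\le\nu_pr}T_p^*(r,\ell)\ge-A_p(0)(\nu-\nu_p).
\]
Now let $\nu\downarrow\nu_p$. All lower bounds came from Lemma~\ref{graph}, so they
hold on regular graphs for either Laplacian. \qed

\section{Proof of Corollary \ref{cor}}
The number $x=A_2(0)$ satisfies $a\sinh^2x=\cosh x\ge1$. For $a\ge1$ this gives
$x\ge\operatorname{arcsinh}(a^{-1/2})\ge0.8/\sqrt a$. The function
$\alpha_2\circ Z=\Re U_0$ is positive and harmonic on the unit disc, so Harnack's
inequality gives $A_2(1/3)\ge x/2$. Apply Theorem~\ref{main}(i) with $\rho=1/3$
and $\alpha=0.4/\sqrt a$. We have $\cosh\alpha-1\ge0.08/a$,
$e^{2\alpha}\le e^{0.8}$ and $\sum_{j=1}^r3^{j-1}\le3^r/2$. The constant is
therefore at most $4.5\cdot12.5\cdot e^{0.8}/2<63$. \qed

\end{document}
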